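# A Short Convergence Proof for the Natural Rootfinding Procedure

Claude

*Autonomous unpublished manuscript*

Keywords: natural rootfinding procedure, cluster point property, stochastic rootfinding, robust root, almost sure convergence

## ABSTRACT

Let $F$ be an unknown continuous map from a compact set $B\subset\Re^d$ to $\Re^m$. The "natural rootfinding procedure" of Simon (1998) runs its next simulation at a root $X_{n+1}$ of the current estimate $H_n$ of $F$, or at a random point if $H_n$ has no root. Simon proved that $\|F(X_n)\|\to0$ *a.s.* when $\{H_n\}$ has the "cluster point property" and $F$ has a sufficiently regular root. We give a shorter proof. At each step we select one point where the error of $H_n$ is at least the next residual $\|F(X_{n+1})\|$, truncated at a fixed level. The selected points can accumulate only where the error vanishes, so one passage to a subsequence finishes the argument. The same argument covers Simon's scalar, underdetermined and approximate versions of the theorem. It dispenses with his second order condition and with continuity of the Jacobian, and it identifies the functions $F$ for which the cluster point property guarantees convergence.

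## 1 Introduction

Suppose that $F:B\to\Re^m$ can be observed only through simulation, and that we want to solve $F(x)=0$. The method of Robbins and Monro (1951) corrects the current point using the latest observation. Simon (1998) instead fits a function $H_n$ to the output of the first $n$ simulations and moves to a root $X_{n+1}$ of $H_n$, guessing at random when there is none. Rootfinding with fitted models remains of interest; see Jeon and Shashaani (2026) for a scheme based on Kriging, with different sampling rules.

Simon's main result (his Theorem 2) says that $H_n$ need only become accurate near the cluster points of $\{X_n\}$. If it does, and $F$ has a root at which the Jacobian is nonsingular and a second order bound holds, then $\|F(X_n)\|\to0$ *a.s.* The only proof we know of is the original, which has three stages. A finite covering argument with several nested sets shows that the roots chosen by the procedure cluster only at roots of $F$. A second covering argument shows that infinitely many guesses would force $H_n\to F$ uniformly. Finally, a quadratic estimate for a Newton map and Brouwer's theorem show that guessing stops.

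Our proof treats chosen roots and guesses together. Suppose every continuous function without a root differs from $F$ by at least $\delta$ somewhere. Then, whether or not $H_n$ has a root, there is a point $y_n$ with

$$\min\{\delta,\ \|F(X_{n+1})\|\}\ \le\ \|H_n(y_n)-F(y_n)\|. \tag{1.1}$$

Almost surely, every cluster point of $\{y_n\}$ is a cluster point of $\{X_n\}$, so the right side tends to zero. There is no need for finite covers, for uniform convergence, or for a proof that guessing stops.

The ingredients are not new. That repeated guesses fill the search region, and that Brouwer's theorem supplies roots of functions close to $F$, are both ideas in Simon's proof. The first is familiar in random search (Solis and Wets (1981)), and the second in likelihood theory (Aitchison and Silvey (1958)). The number $\delta$ is essentially the robustness of a root studied by Franek and Krčál (2015) and Franek, Krčál and Wagner (2016), a quantitative form of the stable values of Hurewicz and Wallman (1941). Testing $H_n$ along convergent sequences is the classical device of continuous convergence (Rockafellar and Wets (1998)), and Anisimov and Pflug (2000) give related limit theorems for roots of random equations. Our contribution is the reduction of Simon's theorems to (1.1).

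Section 2 describes the procedure and section 3 contains the whole proof. Section 4, which the proof does not use, examines the hypotheses. Section 5 compares the two arguments.

## 2 The Mathematical Framework

Throughout, $B\subset\Re^d$ is compact, $F:B\to\Re^m$ is continuous, and $H_1,H_2,\ldots$ are random continuous functions from $B$ to $\Re^m$. A root always means a root in $B$, and $\|\cdot\|$ is the Euclidean norm or its operator norm. The guesses $U_0,U_1,\ldots$ are i.i.d. points of $B$ with a density that is positive on $B$. Let $K$ be their support, the set of points all of whose neighborhoods have positive probability. It is a closed subset of $B$ containing the interior of $B$.

**Definition 1** *The natural rootfinding procedure starts at $X_1=U_0$. For $n\ge1$, $X_{n+1}$ is a root of $H_n$ if there is one, and $X_{n+1}=U_n$ otherwise.*

Any measurable rule may choose among several roots. Each guess is a fresh draw, meaning that $U_n$ is independent of $(X_1,\ldots,X_n,H_n)$. Nothing else about the construction of $H_n$ will matter.

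Let $\mathcal L$ be the set of limits of subsequences of $\{X_n\}$. This is Simon's set of cluster points, under his standing assumption that simulation lengths are bounded away from zero. Define the limiting error near $x\in B$ by

$$e(x)=\lim_{\alpha\to0}\ \limsup_n\ \sup_{y\in B,\ \|y-x\|<\alpha}\|H_n(y)-F(y)\|.$$

**Definition 2** *The sequence $\{H_n\}$ has the "cluster point property", written $\{H_n\}\in\mathcal C$, if almost surely $e(x)=0$ for all $x\in\mathcal L$. We write $\{H_n\}\in\mathcal C_\epsilon$ if almost surely $e(x)<\epsilon$ for all $x\in\mathcal L$.*

A sequence tending to $x$ eventually stays within any given distance $\alpha$ of $x$. Hence, if $n_k\to\infty$ and $z_k\to x$ in $B$, then

$$\limsup_k\|H_{n_k}(z_k)-F(z_k)\|\le e(x). \tag{2.1}$$

We quote two classical results. The first Borel-Cantelli lemma says that if $\sum P(E_n)<\infty$ then *a.s.* only finitely many $E_n$ occur. The fixed point theorem of Brouwer (1912), which Simon also quotes, says that a continuous map of a closed Euclidean ball into itself has a fixed point.

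## 3 Main Results

### 3.1 Repeated Guessing

Probability enters only through the following lemma.

**Lemma 1** *Almost surely, if $H_n$ has no root for infinitely many $n$ then $K\subset\mathcal L$.*

**Proof:** Fix $N\ge1$ and an open ball $O$ meeting $K$, so that $p=P(U_0\in O)>0$. For $n\ge N$ let

$$E_n=\{H_n\text{ has no root, and }X_N,\ldots,X_n\notin O\}.$$

On $E_n\cap\{U_n\in O\}$, the first visit to $O$ from time $N$ onward occurs at time $n+1$. These events are therefore disjoint, and independence gives $p\sum_nP(E_n)\le1$. So *a.s.* only finitely many $E_n$ occur. In that case, if infinitely many $H_n$ have no root, then $X_n\in O$ for some $n\ge N$. The lemma follows by applying this to the countably many pairs $(N,O)$ in which $O$ has rational center and radius.
□

### 3.2 Convergence Theorems

**Definition 3** *A number $\delta>0$ is a "margin" for $F$ if every continuous $G:B\to\Re^m$ without a root satisfies $\|G(y)-F(y)\|\ge\delta$ at some $y\in K$.*

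**Theorem 1** *Let $F$ have a margin $\delta$, and let $\{X_n\}$ be generated by the natural rootfinding procedure.*

*(i) If $\{H_n\}\in\mathcal C$ then $\|F(X_n)\|\to0$ a.s. If also $x^*$ is the only root of $F$, then $X_n\to x^*$ a.s.*

*(ii) If $\{H_n\}\in\mathcal C_\epsilon$ and $\epsilon\le\delta$, then $\limsup_n\|F(X_n)\|<\epsilon$ a.s.*

**Proof:** Fix a sample path outside the null sets of Lemma 1 and Definition 2. If $H_n$ has a root, put $y_n=X_{n+1}$, so that $H_n(y_n)=0$. If not, choose $y_n\in K$ with $\|H_n(y_n)-F(y_n)\|\ge\delta$. In both cases (1.1) holds.

Let $\ell=\limsup_n\|F(X_n)\|$. Since $B$ is compact, there is a subsequence along which $\|F(X_{n+1})\|\to\ell$ and $y_n$ tends to some $y$. If $H_n$ has a root infinitely often along this subsequence, then $y\in\mathcal L$ by the definition of $\mathcal L$. Otherwise $y\in K$ because $K$ is closed, and Lemma 1 again gives $y\in\mathcal L$. By (1.1) and (2.1),

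$$\min\{\delta,\ell\}\le e(y).$$

In case (ii), $e(y)<\epsilon\le\delta$, so $\ell<\epsilon$. In case (i), $e(y)=0$, so $\ell=0$. By continuity every cluster point of $\{X_n\}$ is then a root of $F$, and if $x^*$ is the only root, compactness gives $X_n\to x^*$.
□

Each of Simon's convergence theorems now follows by exhibiting a margin. We begin with the main one.

**Theorem 2** *Let $\{X_n\}$ be generated by the natural rootfinding procedure, and suppose that*

*(a) $\{H_n\}\in\mathcal C$,*

*(b) $F$ has a root $x^*$ in the interior of $B$, and*

*(c) $F$ is differentiable at $x^*$, with Jacobian $J$ of rank $m$.*

*Then $\|F(X_n)\|\to0$ a.s. If $F$ has no other root, then $X_n\to x^*$ a.s.*

**Proof:** Choose a $d\times m$ matrix $R$ with $JR=I$, so that $F(x^*+Ru)=u+o(\|u\|)$. For small enough $\delta>0$, every $u$ in the ball $D=\{u\in\Re^m:\|u\|\le2\delta\}$ therefore satisfies

$$x^*+Ru\in K\qquad\text{and}\qquad\|u-F(x^*+Ru)\|\le\delta.$$

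If $G$ is continuous and $\|G-F\|<\delta$ on $K$, the triangle inequality shows that $u\mapsto u-G(x^*+Ru)$ maps $D$ into itself. By Brouwer's theorem this map has a fixed point $u$, and then $x^*+Ru$ is a root of $G$. So $\delta$ is a margin, and Theorem 1 applies.
□

**Remark 1** *Simon's Theorem 2 has $m=d$. His condition (e2), a Jacobian that is continuous in a ball about $x^*$ and nonsingular at $x^*$, gives (b) and (c). His quadratic condition (f2) is not needed. The case $m<d$ gives his Corollary 2.1, without its bound on second derivatives.*

The next two results are Simon's Corollaries 1.2 and 2.2. For the first, note that he works with $K=B$: the proof of his Lemma 2 gives positive probability to every nonempty relatively open subset of $B$.

**Corollary 1.1** *Let $m=1$, let $B$ be connected, and suppose $F(x^-)<0<F(x^+)$ for some $x^-,x^+\in K$. If $\{H_n\}\in\mathcal C$, the conclusions of Theorem 1(i) hold.*

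**Proof:** A continuous real function without a root has constant sign on $B$. It therefore differs from $F$ by at least $\delta=\min\{F(x^+),-F(x^-)\}$ at $x^+$ or at $x^-$. So $\delta$ is a margin.
□

**Corollary 1.2** *Let $m=d$, let $A$ be a nonsingular matrix, and let $c,\eta>0$. Suppose that $\|x-x^*\|<\eta$ implies $x\in B$ and $\|x-AF(x)-x^*\|\le c\|x-x^*\|^2$. If $\{H_n\}\in\mathcal C_\epsilon$ with $0<2\|A\|\epsilon<\min\{\eta,1/(2c)\}$, then $\limsup_n\|F(X_n)\|<\epsilon$ a.s.*

**Proof:** Put $\beta=2\|A\|\epsilon$. The ball $\|x-x^*\|\le\beta$ lies in the interior of $B$, hence in $K$. If $G$ is continuous and $\|G-F\|<\epsilon$ on $K$, then on this ball

$$\|x-AG(x)-x^*\|\le c\beta^2+\|A\|\epsilon\le\beta.$$

By Brouwer's theorem $x\mapsto x-AG(x)$ has a fixed point, which is a root of $G$. So $\epsilon$ is a margin, and Theorem 1(ii) applies.
□

**Remark 2** *Simon's intermediate conclusions were not used, but they are easily recovered. If $X_{n+1}\to x$ along a subsequence on which $H_n(X_{n+1})=0$, then (2.1) gives $\|F(x)\|\le e(x)$. This is his Theorem 1 and Corollary 1.1. Also, guessing stops a.s. in both cases of our Theorem 1. Otherwise the points $y_n$ selected at the guessing steps would cluster at some $y\in K\subset\mathcal L$ with $e(y)\ge\delta$.*

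## 4 Necessity of the Hypotheses

### 4.1 The Margin

Nothing is lost by working with margins.

**Theorem 3** *Suppose $K=B$ and $F$ is not identically zero. Then $\|F(X_n)\|\to0$ a.s. for every natural rootfinding procedure with $\{H_n\}\in\mathcal C$ if and only if $F$ has a margin.*

**Proof:** Theorem 1 gives sufficiency. If $F$ has no margin, then for each $n$ there is a nonrandom continuous $H_n$ without a root such that $\|H_n-F\|<1/n$ on $B$. Then $e\equiv0$, so $\{H_n\}\in\mathcal C$. By Lemma 1, $\mathcal L=B$ *a.s.*, and so $\limsup_n\|F(X_n)\|=\max_B\|F\|>0$ *a.s.*
□

**Remark 3** *The appeal to Brouwer's theorem, common to both proofs, cannot be replaced by anything weaker, since Simon's theorem implies it. Let $B$ be the closed unit ball, let $F(x)=x$, and let $\pi$ be the nearest point projection onto $B$. Suppose a continuous $g:B\to B$ had no fixed point, and put $H_n(x)=x-g(\pi(nx))/n$. A root would satisfy $nx=g(\pi(nx))\in B$, making $nx$ a fixed point of $g$. So every step is a guess and $X_n\not\to0$, although $H_n\to F$ uniformly.*

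### 4.2 Three Conventions

We have made explicit three conventions that Simon's proof uses tacitly. They do not weaken his theorem, which is false if any one of them is dropped. In each example $F(x)=x$ and the guesses are uniform.

*The root is interior.* We read (e2) as referring to a full ball about $x^*$. One-sided derivatives at a boundary root do not suffice: on $B=[0,1]$ the functions $H_n(x)=x+1/n$ converge uniformly to $F$, yet every step is a guess.

*The null set in Definition 2 does not depend on $x$.* On $B=[-1,1]$ let $H_n(x)=x-X_1$, so that $X_n=X_1$ for all $n$. Each fixed $x$ lies outside $\mathcal L$ *a.s.*, so a requirement imposed separately for each $x$ would hold vacuously. However, $F(X_n)=X_1\ne0$ *a.s.*

*Guesses are fresh.* On $B=[-1,1]$ let $H_n(x)=x$ if $U_n\le1/2$, and $H_n(x)=|x|+1/n$ otherwise. Then $\mathcal L\subset[0,1]$ and $e=0$ on $[0,1]$, but *a.s.* $X_n>1/2$ infinitely often.

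## 5 Discussion

The proof of the main theorem consists of Lemma 1, Theorem 1 and the fixed point argument in Theorem 2. These use, respectively and once each, the randomness of the guesses, the accuracy of the estimators, and the regularity of the root.

The saving comes from measuring the error of $H_n$ at a single point. The original argument bounds it on whole sets, first on a neighborhood of the cluster points where $\|F\|\ge\epsilon$, and then on all of $B$. Each bound needs a finite cover, and the first also uses uniform continuity and four auxiliary sets. Inequality (1.1) replaces both. Working in the coordinate $u\in\Re^m$ also lets a first order expansion do the job of the quadratic estimate, and makes it unnecessary to adjoin equations when $m<d$.

The two problems Simon left open are not addressed here. They are the rate of convergence, and whether Kriging and regression estimators have the cluster point property.
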